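\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\hd}[1]{\par\vspace{4mm}\noindent\textbf{#1}}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}}
\newcommand{\eop}{\hfill$\Box$}

\begin{document}

\begin{center}
\textbf{\Large The Computational Limit of $D$-Efficiency\\[2mm]
for the Rasch Counts Model with Binary Main Effects}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the Rasch Poisson and Poisson-Gamma counts models with $K$ binary predictors, no interactions and non-positive regression coefficients. Locally $D$-optimal approximate designs are known explicitly when the effects are strong. We determine how closely the optimum can be approached in polynomial time when their size is arbitrary. For a fixed dispersion parameter, a design with $D$-efficiency $1-O(K^{-2/3}\log^3K)$ can always be computed in polynomial time. In contrast, for every $\gamma>0$ no polynomial-time algorithm can guarantee efficiency $1-K^{-2/3-\gamma}$, unless $\mathrm{P}=\mathrm{NP}$. If all effects have size at least $\delta\in(0,1]$, the latter efficiency can be reached in time polynomial in $K^{1/\delta}$ and the input length. Under the exponential time hypothesis the order $1/\delta$ of this exponent cannot be improved. The lower bounds are asymptotic and concern the worst case.
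\end{abstract}

\noindent\textbf{Key Words:} optimal design, Rasch Poisson counts model, Poisson-Gamma model, $D$-efficiency, computational complexity

\section{Introduction}

Many ability tests are scored by counting, for instance, the stimuli processed correctly within a time limit. The counts model of Rasch (1960) treats such a score as a Poisson variable whose mean is the product of a person parameter and an item parameter. With Gamma distributed abilities it becomes the Poisson-Gamma model (Verhelst \& Kamphuis, 2009). When items are generated by rules, their easiness can be explained by $K$ binary features, as in the linear logistic test model of Fischer (1973). To calibrate the test one then has to decide in which proportions the $2^K$ possible items are presented.

Gra{\ss}hoff, Holling, and Schwabe (2020) solved this problem for strong effects, after treating two features in Gra{\ss}hoff et al.\ (2013, 2016). They consider the design $\xi_{\mathbf 0}$ which is uniform on the items with at most one feature, and show that its $2^K$ optimality conditions reduce to one inequality for each pair of features. For weaker effects they leave the optimal design to numerical computation. Kahle, Oelbermann, and Schwabe (2016) study the regions of optimality of saturated designs by algebraic methods and include interactions.

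It is natural to hope that the reduction can be carried through for all effect sizes. Take the Poisson model as an example. If every feature multiplies the mean score by a factor of at most $\sqrt2-1$, then $\xi_{\mathbf 0}$ is optimal. If all factors equal one, the full factorial design is optimal. In neither case does a large $K$ cause any difficulty. Moreover, for continuous predictors on sufficiently long intervals the optimal design is known in every dimension (Russell, Woods, Lewis, \& Eccleston, 2009; Schmidt \& Schwabe, 2017).

We show that the range between the two extremes is of a different nature. Although the problem is specified by only $K$ numbers, these can be chosen so that every nearly optimal design reveals a clique of prescribed size in a given graph. As a consequence it is NP-hard to reach $D$-efficiency $1-K^{-2/3-\gamma}$, for any fixed $\gamma>0$. We also give a polynomial-time algorithm which reaches efficiency $1-O(K^{-2/3}\log^3K)$ for all non-positive coefficients. Thus, unless $\mathrm P=\mathrm{NP}$, the exponent $2/3$ is exact. Finally, we determine how the required computing time grows as the smallest effect decreases.

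Earlier hardness results in optimal design typically concern exact designs on a candidate set which is part of the input (Welch, 1982; \v{C}ern\'y \& Hlad\'{\i}k, 2012; Di Summa, Eisenbrand, Faenza, \& Moldenhauer, 2015). Approximate designs are regarded as the tractable relaxation, since they can be computed in time polynomial in the number of candidate settings (Khachiyan, 1996; for practical methods see Yang \& Mandal, 2015, and Harman, Filov\'a, \& Richt\'arik, 2020). Here, however, this number is $2^K$. Closest to our question is the work of Pillai et al.\ (2024) on linear models with exponentially many settings. They point out that the search for an improving setting is NP-hard in general, and they derive guarantees from approximate solutions to this search. Hardness of that search does not imply hardness of the design problem: in the two-level linear main-effects model the search is hard, but the optimal design is known. Our lower bound applies to the design problem itself, without side constraints and for any algorithm. We are not aware of an earlier bound of this kind for a main-effects generalized linear model.

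Sections 2 and 3 specify the model and the design problem. The results are presented in Section 4 and discussed in Section 5. All proofs are collected in the appendix.

\section{The Rasch counts model}

An item is a vector $\x\in\{0,1\}^K$, $K\geq2$, where $x_k=1$ indicates that feature $k$ is present. We write $|\x|$ for the number of features in $\x$ and $\e_k$ for the item containing only feature $k$. The easiness of $\x$ is $\exp(\f(\x)^\top\boldsymbol\beta)$, where $\f(\x)=(1,x_1,\ldots,x_K)^\top$ and $\boldsymbol\beta=(\beta_0,\ldots,\beta_K)^\top$, so that there are $p=K+1$ parameters. Given the ability of the respondent, the score is Poisson distributed with mean equal to ability times easiness. Each person answers one item. The abilities are either equal and known, or independent and Gamma distributed with known shape and known scale $b_0$.

Following Gra{\ss}hoff et al.\ (2020), we assume that no feature makes an item easier. We call $t_k=-\beta_k\geq0$ the \emph{effect} of feature $k$ and put $\bt=(t_1,\ldots,t_K)^\top$. Up to a factor which does not depend on $\x$, one observation has Fisher information $\f(\x)\f(\x)^\top/q(\x)$, where
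\[
q(\x)=b+\exp(\bt^\top\x).
\]
Here $b=0$ in the Poisson model and $b=b_0\exp(\beta_0)$ in the Poisson-Gamma model. Throughout, the dispersion parameter $b\geq0$ is a fixed rational number, and constants may depend on it. By $u\geq1$ we denote the solution of $(u-1)e^u=b$. In the Poisson model $u=1$.

\section{Information and design}

An approximate design $\xi$ is a probability distribution on the items. Its information matrix and, if this is nonsingular, its sensitivity function are
\[
\M(\xi)=\sum_{\x}\xi(\x)\,\frac{\f(\x)\f(\x)^\top}{q(\x)},\qquad
d(\x;\xi)=\frac{\f(\x)^\top\M(\xi)^{-1}\f(\x)}{q(\x)}.
\]
A design $\xi^*$ is locally $D$-optimal at $\bt$ if it maximizes $\det\M(\xi)$. By the theorem of Kiefer and Wolfowitz (1960) this holds if and only if $d(\x;\xi^*)\leq p$ for all items, and then equality holds on the support of $\xi^*$. We measure the quality of a design by its \emph{deficiency} or, equivalently, by its efficiency,
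\[
\Delta(\xi)=\log\det\M(\xi^*)-\log\det\M(\xi),\qquad \eff(\xi)=\exp(-\Delta(\xi)/p).
\]
The volume of the asymptotic confidence ellipsoid under $\xi$ exceeds the smallest possible volume by the factor $\exp(\Delta(\xi)/2)$.

The design $\xi_{\mathbf 0}$ gives weight $1/p$ to each of $\mathbf 0,\e_1,\ldots,\e_K$. Theorem~1 of Gra{\ss}hoff et al.\ (2020) states that it is optimal exactly when $q(\mathbf 0)+q(\e_j)+q(\e_k)\leq q(\e_j+\e_k)$ for all $j<k$.

A \emph{design algorithm} is a deterministic algorithm which receives rational effects $t_1,\ldots,t_K\geq0$ in binary notation and returns a list of items with rational weights. Time is counted in bit operations.

Our lower bounds rest on the clique problem: does a graph with $n$ vertices contain $\kappa$ mutually adjacent vertices? This problem is NP-complete (Karp, 1972). The exponential time hypothesis (Impagliazzo \& Paturi, 2001) asserts that, for some $c>0$, 3-satisfiability with $n$ variables cannot be decided in time $O(2^{cn})$. It implies that the clique problem cannot be solved in time $F(\kappa)\,n^{o(\kappa)}$ for any computable function $F$ (Chen, Huang, Kanj, \& Xia, 2006).

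\section{Efficient designs for many binary predictors}

We start with a family of examples. The statement about them does not depend on any hypothesis from complexity theory. In these examples some of the features are marked with vertices of a graph. An item is called a \emph{clique item} if it contains exactly $\kappa$ marked features and their marks form a clique of size $\kappa$.

\hd{Lemma 1.} \textit{Let $0<\gamma<1/3$. There are a constant $C$ and a polynomial-time construction which turns a graph with $n\geq C$ vertices and an integer $2\leq\kappa\leq n$ into a list of effect vectors, together with marks, such that:}
\begin{itemize}
\item[(a)] \textit{Each vector has $K\leq n^C$ entries. These have $O(\log K)$ binary digits and lie between $1/(2\kappa+4)$ and $u$.}
\item[(b)] \textit{If the graph has a clique of size $\kappa$, then for at least one vector in the list every design with $\eff(\xi)\geq1-K^{-2/3-\gamma}$ gives total weight at least $K^{-\gamma}$ to clique items.}
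\end{itemize}

A clique can therefore be found by looking through the support of an efficient design. This yields the main result.

\hd{Theorem 1.} \textit{Let $\gamma>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time design algorithm guarantees
\[
\eff(\xi)\geq1-K^{-2/3-\gamma}.
\]
This remains true if the effects are restricted to numbers in $(0,u]$ with $O(\log K)$ binary digits.}
\vspace{4mm}

The obstacle is thus not a demand for extreme numerical precision. It persists when the confidence ellipsoid is allowed to have $\exp(K^{1/3-\gamma})$ times the optimal volume. The next result shows that the exponent in Theorem~1 is the right one.

\hd{Theorem 2.} \textit{There is a polynomial-time design algorithm which, for all effects $t_1,\ldots,t_K\geq0$, returns a design with
\[
\eff(\xi)\geq1-CK^{-2/3}\log^3K,
\]
where $C$ depends only on $b$.}
\vspace{4mm}

The exponent can be understood informally as follows. Divide the features into about $h$ groups with similar effects, and treat the members of a group alike. This costs about $K/h^2$ in the logarithm of the determinant. The information on comparisons within the groups can then be optimized by solving knapsack problems. Only about $h$ parameters remain, which compare the groups, and neglecting them costs about $h$. The two losses balance at $h=K^{1/3}$. For the lower bound we place almost $K^{1/3}$ copies of a hard problem in the comparisons between groups. The effects are spaced just widely enough that mixing different copies does not pay.

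Several ingredients are classical. The algorithm combines the iteration of Wynn (1970) with ideas from bin packing, namely knapsack subproblems (Gilmore \& Gomory, 1961), their solution by rounding (Ibarra \& Kim, 1975) and the grouping of similar sizes (Karmarkar \& Karp, 1982). It also uses the method of conditional expectations (see Raghavan, 1988). In the lower bound, several equations are encoded in one number as in Karp (1972), and the copies are kept apart by the convexity argument of Behrend (1946).

The effects in Lemma~1 become small as $\kappa$ grows. This cannot be avoided, because for effects bounded away from zero a reduction of the optimality conditions is available for every design, and not only for $\xi_{\mathbf 0}$.

\hd{Lemma 2.} \textit{Let $t_k\geq\delta>0$ for all $k$. For every design with nonsingular information matrix, the sensitivity function attains its maximum only at items with $|\x|<2\lceil\log(18+b)/\delta\rceil$.}
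\vspace{4mm}

Hence conditions on $O(1/\delta)$ features at a time decide optimality. Under the exponential time hypothesis, no method is essentially faster than going through these conditions.

\hd{Theorem 3.} \textit{Consider effects $t_k\geq\delta$, where $0<\delta\leq1$, and let $I$ be the length of the input.}
\begin{itemize}
\item[(a)] \textit{For $0<\eta<1$, a design with efficiency at least $1-\eta$ can be computed in time polynomial in $K^{1/\delta}$, $1/\eta$ and $I$.}
\item[(b)] \textit{Let $\gamma>0$ and assume the exponential time hypothesis. Then no design algorithm guarantees efficiency $1-K^{-2/3-\gamma}$ in time $F(\delta)\,I^{o(1/\delta)}$, for any computable function $F$.}
\end{itemize}

\section{Discussion}

The results show how far the explicit solution of Gra{\ss}hoff et al.\ (2020) can be extended. As long as the effects stay above a fixed level, polynomially many conditions suffice. If $\mathrm P\neq\mathrm{NP}$, however, there is no description of optimal designs for all non-positive coefficients from which items and weights can be computed in polynomial time. Implicit descriptions do not help if one can sample from them. By Lemma~1, a polynomial-time procedure for drawing a single random item from an optimal design would give a randomized polynomial-time algorithm for the clique problem.

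Some care is needed in interpreting these findings. The examples require a very large number of features, and they say nothing about tests with only a few features, for which all items can be listed. The algorithm of Theorem~2 was devised to establish the exponent, and we make no claim about its practical speed. We have also not determined whether its logarithmic factor is needed.

The lower bounds extend beyond count data. Write $q(\x)=\chi(\bt^\top\x)$. The proof of Lemma~1 uses only that $\chi\geq1$, $\chi''\geq1$ and $0\leq\chi'\leq\chi$ on $[0,\infty)$, and that the solution $u$ of $u\chi'(u)=\chi(u)$ can be computed. These properties also hold for $\chi(z)=2+e^z+e^{-z}$. Therefore Theorem~1 and Theorem~3(b) apply to $2^K$ experiments under the logistic main-effects model with $\beta_0=0$. Our proof of Theorem~2 uses the exponential form of $q$, so the matching upper bound for binary responses is not established here. The threshold for models with interactions is a further open question.

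\section*{Appendix: Proofs}

We begin with three facts which are used repeatedly. First, let $\psi(z)=z-1-\log z\geq0$. For positive definite matrices $\A$ and $\M$ of order $r$,
\begin{equation}\label{tangent}
\log\det\M=\tr(\A\M)-r-\log\det\A-\textstyle\sum_i\psi(\lambda_i),
\end{equation}
where the $\lambda_i$ are the eigenvalues of $\A\M$.

Second, for a nonzero measure $\mu$ on the items put $\mathbf F(\mu)=\sum\mu\,\f\f^\top$. The design proportional to $\mu q$ has information matrix $\mathbf F(\mu)/\sum\mu q$, and every design arises in this way.

Third, let the features be divided into groups $v$ of sizes $N_v$. The \emph{count vector} $\y=(y_v)$ of an item records how many features of each group it contains. We call $\mu$ \emph{invariant} if $\mu(\x)$ depends only on $\y$. By concavity, averaging $\mu$ over all permutations within the groups does not decrease $\log\det\mathbf F(\mu)$. Let $\mathrm E_\y$ denote the average over the items with count vector $\y$, and let $\boldsymbol\Pi_v$ be the orthogonal projection onto the contrasts within group $v$. Then
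\begin{equation}\label{orbit}
\mathrm E_\y\f\f^\top=(\mathrm E_\y\f)(\mathrm E_\y\f)^\top+\mathbf C_\y,\qquad
\mathbf C_\y=\sum_{v:\,N_v>1}\frac{y_v(N_v-y_v)}{N_v(N_v-1)}\,\boldsymbol\Pi_v,
\end{equation}
and $\mathrm E_\y\f$ is orthogonal to all these contrasts. If $\mu$ is invariant and all $N_v>1$, it follows that
\begin{equation}\label{split}
\log\det\mathbf F(\mu)=\log\det\T+\sum_v(N_v-1)\log\Bigl(S_v-\frac{R_v}{N_v}\Bigr)+\text{const}.
\end{equation}
Here $\T=\sum\mu\,(1,\y^\top)^\top(1,\y^\top)$, $S_v=\sum\mu\,y_v$ and $R_v=\sum\mu\,y_v^2$, and the constant depends only on the group sizes.

\hd{A system of patterns}

Fix a graph on $\{1,\ldots,n\}$, an integer $2\leq\kappa\leq n$, and an integer $\tau$ with $4\kappa n^4\leq\tau\leq8\kappa n^4$. We write $O^*(z)$ for a quantity whose norm is at most $n^cz$ once $n$ is large enough in terms of $b$ and $\gamma$. The exponent $c$ is always an absolute constant. Put
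\[
a_0=\tau,\qquad a_i=4n^4+i+3ni^2\quad(1\leq i\leq n).
\]
For $i,j,l\geq1$ we have
\begin{equation}\label{sizes}
a_j<2a_i,\qquad(\kappa-1)a_n<\tau,\qquad a_j+a_l=2a_i\ \Rightarrow\ j=l=i.
\end{equation}
The first two statements follow from $4n^4<a_i\leq4n^4+4n^3$. For the third, reduction modulo $3n$ gives $j+l=2i$, and then $j^2+l^2=2i^2$.

We now define $O^*(1)$ \emph{types}, which are either \emph{parts} or \emph{heads}. We identify each type with the corresponding unit vector. Every part has a \emph{class} and a \emph{size}.
\begin{itemize}
\item Class $0$ consists of $P_i$ of size $a_i$, $1\leq i\leq n$, and of $Q$ of size $0$. We put $Q_i=Q$ for $i\geq1$.
\item Class $1$ consists of $P_0$ of size $a_0$ and $Q_0$ of size $0$.
\item The classes $2,3,\ldots$ are called \emph{tokens}. A token $X$ of value $\alpha$ consists of a part $X^+$ of size $\alpha$ and a part $X^-$ of size $0$. There is one token $O$ of value $1$, a token $E_e$ of value $1$ for every edge $e$, and a token $X_{i,\alpha}$ of value $\alpha$ for all $0\leq i\leq n$ and $1\leq\alpha\leq2a_i$.
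\end{itemize}
Let $U_{i,\alpha}=E_{\{i,\alpha\}}$ if $\{i,\alpha\}$ is an edge, and $U_{i,\alpha}=O$ otherwise. A \emph{switch} consists of a head of its own and two collections of parts. We use the following switches, where terms with $X_{i,0}$ are omitted:
\[
\begin{array}{lll}
\text{switch}&\text{first collection}&\text{second collection}\\[1mm]
i=0,\ldots,n&2P_i+X^-_{i,2a_i}&2Q_i+X^+_{i,2a_i}\\[1mm]
(i,\alpha)&X^+_{i,\alpha}+X^-_{i,\alpha-1}+U^-_{i,\alpha}&X^-_{i,\alpha}+X^+_{i,\alpha-1}+U^+_{i,\alpha}\\[1mm]
e&E_e^++O^-&E_e^-+O^+
\end{array}
\]
There is one further head $Z$, with the single collection $\kappa Q+P_0$. Let $\mathcal B$ be the set of all vectors obtained by adding a head to one of its collections. Every type occurs in some member of $\mathcal B$.

A part $v$ of class $j$ and size $a$ receives the label $\ell_v=(1,j,j^2,j^3,a)$. The label of a head is minus the sum of the labels in its collection; for a switch both collections give the same sum. A \emph{pattern} is a vector $\y$ of non-negative integers which contains exactly one head and satisfies $\sum_vy_v\ell_v=0$. A \emph{probe} is a pattern of the form
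\[
Z+Q_0+\textstyle\sum_{i=1}^nr_iP_i,\qquad\sum_{i=1}^nr_i=\kappa,\qquad\sum_{i=1}^nr_ia_i=\tau.
\]
It is a \emph{clique probe} if $(r_1,\ldots,r_n)$ is the indicator vector of a clique.

\hd{Lemma 3.}
\begin{itemize}
\item[(a)] \textit{The patterns are the members of $\mathcal B$ and the probes.}
\item[(b)] \textit{$\mathcal B$ is a basis of the linear span $W$ of the patterns. The coordinates of $\mathbf w\in W$ in this basis satisfy $c_B(\mathbf w)=O^*(\|\mathbf w\|)$.}
\item[(c)] \textit{One can compute in polynomial time rational masses $m_B>0$, $B\in\mathcal B$, with $m_B+1/m_B=O^*(1)$ and the following property. With $\mathbf s=\sum_Bm_BB$, the function
\[
\Gamma(\y)=\sum_B\frac{c_B(\y)^2-c_B(\y)}{m_B}-\sum_v\frac{y_v^2-\sum_Bc_B(\y)B_v^2}{s_v}
\]
vanishes on $\mathcal B$, equals $1$ on clique probes, and is at most $0$ on all other probes.}
\end{itemize}

\noindent\textbf{Proof of Lemma 3}

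(a) Consider a pattern containing the head of a switch. The label of the head fixes the number of parts, which is at most three, and the first three power sums of their class numbers. Hence it fixes the classes with their multiplicities. The last coordinate fixes the total size, and this leaves only the two listed collections. For the switches $i\geq1$ this follows from \eqref{sizes}, and for the others it is immediate.

A pattern containing $Z$ has $\kappa+1$ parts whose class numbers add up to $1$. Thus it has one part of class $1$ and $\kappa$ parts of class $0$, of total size $\tau$. If the former is $P_0$, all the latter equal $Q$. If it is $Q_0$, then $Q$ cannot occur by \eqref{sizes}, and the pattern is a probe.

(b) Let $D_i$, $D_{i,\alpha}$ and $D_e$ denote the first minus the second collection of the respective switch. A linear combination of $\mathcal B$ can be rewritten in terms of $Z+\kappa Q+P_0$, the second patterns of the switches, and these differences. The coefficients of the first two kinds are the head coordinates. Subtract these terms, and let $\varphi_i,\varphi_{i,\alpha},\varphi_e$ be the coefficients of the differences. The coordinates of the remainder at $P_i$, $X^+_{i,\alpha}$ and $E^+_{\{i,j\}}$ are
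\[
2\varphi_i,\qquad\varphi_{i,\alpha}-\varphi_{i,\alpha+1},\qquad\varphi_{\{i,j\}}-\varphi_{i,j}-\varphi_{j,i},
\]
where $\varphi_{i,2a_i+1}$ stands for $\varphi_i$. All coefficients are therefore recovered by summation. This proves linear independence and the bound.

Next, telescoping gives
\[
D_i+\textstyle\sum_\alpha D_{i,\alpha}+\sum_{e\ni i}D_e=2(P_i-Q_i)-2a_i(O^+-O^-).
\]
For a probe put $r_0=-1$, so that $\sum_{i=0}^nr_ia_i=0$. Multiply the last identity by $r_i/2$ and sum over $i=0,\ldots,n$. This shows that the probe equals
\begin{equation}\label{probe}
Z+\kappa Q+P_0+\sum_{i=0}^n\frac{r_i}2\Bigl(D_i+\sum_\alpha D_{i,\alpha}\Bigr)+\sum_{e=\{i,j\}}\frac{r_i+r_j}2\,D_e .
\end{equation}
Hence every probe lies in the span of $\mathcal B$.

(c) Clearly $\Gamma=0$ on $\mathcal B$ for any masses. For $i\geq1$ let $\sigma_i=a_i+\deg(i)/2+1/4$, and let $H=\kappa^2+2\max_i\sigma_i$. Give mass $1/(4(H-\sigma_i))$ to the first pattern of switch $i\geq1$. Give a mass $m_0$, to be chosen below, to the second pattern of switch $(0,1)$, and mass $1$ to all other members of $\mathcal B$.

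We evaluate $\Gamma$ on a probe by means of \eqref{probe}. A switch with coefficient $\varphi$ and masses $m,m'$ contributes $(\varphi^2-\varphi)/m+(\varphi^2+\varphi)/m'$ to the first sum. A type which occurs at most once in every pattern contributes nothing to the second sum. For $i\geq1$ the contributions to $\Gamma$ are as follows.
\begin{itemize}
\item Switch $i$ gives $(H-\sigma_i)(r_i^2-2r_i)+r_i^2/4+r_i/2$.
\item The type $P_i$ gives $-2(H-\sigma_i)(r_i^2-2r_i)$.
\item The switches $(i,\alpha)$ together give $a_ir_i^2$.
\item The switch of an edge $\{i,j\}$ gives $(r_i+r_j)^2/2$.
\end{itemize}
The switches $0$ and $(0,\alpha)$ together give $\tau+3/4-1/(4m_0)$. The types $P_0$, $Q_0$ and $Q$ give $-1/3$, $1/2$ and $\kappa(\kappa-2)/(\kappa+2n)$, respectively. Altogether
\[
\Gamma=\sum_{\text{edges }\{i,j\}}r_ir_j-\sum_{i=1}^n(H-2\sigma_i)\,r_i(r_i-1)+C_0-\frac1{4m_0},
\]
where $C_0=\kappa(H+1/2)+\tau+11/12+\kappa(\kappa-2)/(\kappa+2n)$. Choose $1/(4m_0)=C_0+\binom\kappa2-1$. If some $r_i\geq2$, the first sum is at most $\kappa^2/2$ and the second at least $2\kappa^2$, so that $\Gamma<0$. Otherwise $\Gamma$ equals $1$ minus the number of non-adjacent pairs among the $\kappa$ selected vertices. \eop

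\hd{Proof of Lemma 1}

The list contains one effect vector for each admissible $\tau$. Let $\omega=n^{-c_1}$. We choose first the absolute integer constant $c_1$ and then an integer $h=h(\gamma)$ sufficiently large. The exponents hidden in $O^*$ depend on neither of them.

\step{Step 1: The effects.} Take $J=n^{h^2}$ copies of the system of types, indexed by $\mathbf g\in\{1,\ldots,n^h\}^h$. From now on $v$ runs through the types of all copies, and a pattern means a pattern within one copy. A type $v$ of copy $\mathbf g$ receives the extended label
\[
(\ell_v,\ \ell_{v1}\mathbf g,\ \ell_{v1}\|\mathbf g\|^2),
\]
where $\ell_{v1}$ is the first coordinate of $\ell_v$. Suppose that the extended labels of one head from copy $\mathbf g$ and of parts from copies $\mathbf g_1,\ldots,\mathbf g_r$ add up to zero. Then $\sum_j\mathbf g_j=r\mathbf g$ and $\sum_j\|\mathbf g_j\|^2=r\|\mathbf g\|^2$, so that $\sum_j\|\mathbf g_j-\mathbf g\|^2=0$. Hence these types form a pattern.

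The coordinates of the extended labels are bounded in absolute value by positive integers $\Lambda_1,\ldots,\Lambda_{h+6}$. Five of these are $O^*(1)$, $h$ of them equal $(\kappa+1)n^h$, and the last equals $(\kappa+1)hn^{2h}$. Read the extended label of $v$ as the signed digits of an integer $\pi_v$ in the mixed radix system with radices $(4\kappa+9)\Lambda_j$. Then $|\pi_v|$ is at most the product $\Lambda$ of the radices. A sum of at most $2\kappa+4$ numbers $\pi_v$ vanishes only if the corresponding labels add up to zero. Put
\[
\varepsilon=\frac1{4(\kappa+2)^2\Lambda},\qquad
\theta_v=\mathbf 1\{v\text{ is a head}\}+\frac{\ell_{v1}}{\kappa+2}+\varepsilon\pi_v .
\]
Then $J\leq1/\varepsilon\leq Jn^{O(h)}$. The $\theta_v$ are multiples of $\varepsilon$ and lie between $3/(4\kappa+8)$ and $1-1/(\kappa+2)$. For vectors $\y$ of non-negative integers we claim that
\begin{equation}\label{exact}
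\boldsymbol\theta^\top\y=1\ \text{ if $\y$ is a pattern},\qquad|\boldsymbol\theta^\top\y-1|\geq\varepsilon\ \text{ otherwise}.
\end{equation}
The first statement is clear. Conversely, let $\boldsymbol\theta^\top\y=1$. Then $|\y|=\sum_vy_v\leq2\kappa+4$. The number $\varepsilon\sum_vy_v\pi_v$ is thus a multiple of $1/(\kappa+2)$ of absolute value at most $1/(2\kappa+4)$, and so it vanishes. Therefore the labels add up to zero, there is exactly one head, and $\y$ is a pattern. Since $\boldsymbol\theta^\top\y-1$ is always a multiple of $\varepsilon$, \eqref{exact} follows.

Let $L=\varepsilon^{-2}\omega^{-1}$. For each type $v$ we introduce a group of
\[
N_v=1+\lceil L\theta_vs_v\rceil\quad\text{features with effect}\quad u\theta_v .
\]
The features of the types $P_i$, $i\geq1$, are marked with vertex $i$. We have $1/N_v=O^*(\omega)$, so every pattern is the count vector of an item. Moreover,
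\[
K=O^*(JL),\qquad J^3\leq K\leq J^3n^{O(h)},\qquad\log K\leq n .
\]
Finally, the effects are rounded to binary fractions with error at most $K^{-2}$. This proves (a).

Rounding changes $\log q$ by at most $1/K$, and hence every deficiency by at most $4$. We may therefore work with the unrounded effects. Suppose that the graph has a clique of size $\kappa$, and take for $\tau$ the sum of its numbers $a_i$. Then a clique probe $\y^*$ exists. A design $\xi$ as in (b) satisfies
\begin{equation}\label{def}
\Delta(\xi)\leq8K^{1/3-\gamma}\leq Jn^{O(h)-3\gamma h^2}\leq\omega J
\end{equation}
by the choice of $h$. Averaging over permutations within the groups does not increase the deficiency and preserves the weight of the clique items. So we may assume that $\xi$ is invariant.

\step{Step 2: The design concentrates on patterns.} Let $q_*=b+e^u=ue^u$. The function $b+e^{uz}-q_*z$ has a double zero at $z=1$, and its second derivative is at least $1$ for $z\geq0$. Thus
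\[
q(\x)/q_*=\boldsymbol\theta^\top\y+\rho(\y),\qquad\rho(\y)\geq(\boldsymbol\theta^\top\y-1)^2/(2q_*),
\]
and $\rho=0$ on patterns. If $\y$ is not a pattern, \eqref{exact} and $|\y|\leq(2\kappa+4)\boldsymbol\theta^\top\y$ yield $|\y|^2=O^*(\rho(\y)/\varepsilon^2)$.

Define the \emph{cost} of a measure $\mu$ as
\[
L\textstyle\sum\mu q/q_*=L\sum_v\theta_vS_v+L\sum\mu\rho .
\]
For invariant $\mu$ let $\Phi(\mu)$ be the right-hand side of \eqref{split}, without the constant, minus the cost. Among the multiples of a given measure, $\Phi$ is largest at cost $p$. From now on let $\mu=pq_*\xi/(Lq)$, which has cost $p$. Then $\Phi(\mu')\leq\Phi(\mu)+\Delta(\xi)$ for every invariant $\mu'$.

We first apply this to the invariant measure $\mu'$ with mass $m_B$ on each $B\in\mathcal B$ in each copy, and with mass $1/L$ on the zero vector and on each unit count vector. The latter masses have total cost $O^*(J)$, and they alone ensure $\log\det\T\geq-O^*(J)$. For this measure $S_v\geq s_v$ and $R_v=O^*(1)$. Therefore
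\[
\Phi(\mu')\geq\textstyle\sum_v\bigl((N_v-1)\log s_v-L\theta_vs_v\bigr)-O^*(J).
\]
For $\mu$, all entries of $\T$, including the $S_v$, are at most $K^3$. Hadamard's inequality gives
\[
\Phi(\mu)\leq\textstyle\sum_v\bigl((N_v-1)\log S_v-L\theta_vS_v\bigr)-L\sum\mu\rho+O^*(J).
\]
Since $0\leq N_v-1-L\theta_vs_v<1$ and $\log(S_v/s_v)\leq O^*(1)$, we obtain from \eqref{def}
\[
L\textstyle\sum_v\theta_vs_v\,\psi(S_v/s_v)+L\sum\mu\rho=O^*(J).
\]
All terms on the left are non-negative, and $J/L\leq\omega$. Consequently
\begin{equation}\label{conc}
S_v=s_v+O^*(\omega^{1/2})\ \text{ for all }v,\qquad\sum_{\text{non-patterns}}\mu\,|\y|^2=O^*(\omega J).
\end{equation}

Let $\y^{\mathbf g}$ be the part of $\y$ belonging to copy $\mathbf g$. Call $\mathbf g$ \emph{good} if the sum of $\mu\,|\y^{\mathbf g}|^2$ over the non-patterns is at most twice its average over all copies. At least $J/2$ copies are good, and for these the sum is $O^*(\omega)$. For a good copy let $\nu_{\mathbf g}$ be the measure which $\mu$ induces on its patterns. By \eqref{conc},
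\[
\mathbf w_{\mathbf g}=\textstyle\sum_\y\nu_{\mathbf g}(\y)\,\y=\mathbf s+O^*(\omega^{1/2}).
\]
In particular, $\nu_{\mathbf g}$ has total mass $O^*(1)$, and $R_v=O^*(1)$ for all types of a good copy.

\step{Step 3: An exchange.} Let $\zeta=\omega^{1/4}$. In every good copy replace $\nu_{\mathbf g}$ by the measure $\nu'_{\mathbf g}$ which has mass $\zeta$ on $\y^*$ and mass
\[
c_B(\mathbf w_{\mathbf g}-\zeta\y^*)=m_B+O^*(\zeta)>0
\]
on each $B\in\mathcal B$. This preserves $\mathbf w_{\mathbf g}$, and hence all $S_v$ and the cost. We estimate the change in the two remaining terms of $\Phi$.

For a type in a good copy, $R_v$ changes to some $R'_v=O^*(1)$. By \eqref{conc} and $1/N_v=O^*(\omega)$, the corresponding summand in \eqref{split} changes by
\begin{equation}\label{contrast}
-(R'_v-R_v)/s_v+O^*(\omega^{1/2}).
\end{equation}
The summands for the other copies are unchanged.

To treat $\T$, replace the leading entry $1$ of $(1,\y^\top)$ by $1$ minus the number of heads in $\y$. This does not alter $\det\T$, and patterns now have leading entry $0$. Let $W_1$ be the direct sum of the spaces $W$ of the good copies, and regard $\mathbf G(\nu)=\sum\nu\,\y\y^\top$ as an operator on $W$. Then $\T=\bigoplus_{\mathbf g}\mathbf G(\nu_{\mathbf g})+\T'$, where $\mathbf g$ runs through the good copies and $\T'$ is non-negative definite and unaffected by the exchange. With blocks taken with respect to $W_1$ and its orthogonal complement,
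\[
\det\T=\det\T'_{22}\cdot\det\Bigl(\bigoplus_{\mathbf g}\mathbf G(\nu_{\mathbf g})+\mathbf Y\Bigr),\qquad
\mathbf Y=\T'_{11}-\T'_{12}(\T'_{22})^{-1}\T'_{21}.
\]
Here $\T'_{22}$ is invertible because it is a diagonal block of the positive definite matrix $\T$. The matrix $\mathbf Y$ is non-negative definite. Only non-patterns contribute to $\T'_{11}$, so \eqref{conc} gives $\tr\mathbf Y\leq\tr\T'_{11}=O^*(\omega J)$.

Let $\A$ be the inverse of $\sum_Bm_BBB^\top$ on $W$. Then $\y^\top\A\y=\sum_Bc_B(\y)^2/m_B$, and $\A=O^*(1)$. Put $C_1=\dim W+\log\det\A$. Before the exchange, \eqref{tangent} yields
\[
\log\det\Bigl(\bigoplus_{\mathbf g}\mathbf G(\nu_{\mathbf g})+\mathbf Y\Bigr)\leq\sum_{\mathbf g}\bigl(\tr(\A\mathbf G(\nu_{\mathbf g}))-C_1\bigr)+O^*(\omega J).
\]
After the exchange we drop $\mathbf Y$ and use that the eigenvalues of $\A\mathbf G(\nu'_{\mathbf g})$ are $1+O^*(\zeta)$. Now \eqref{tangent} yields
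\[
\log\det\Bigl(\bigoplus_{\mathbf g}\mathbf G(\nu'_{\mathbf g})+\mathbf Y\Bigr)\geq\sum_{\mathbf g}\bigl(\tr(\A\mathbf G(\nu'_{\mathbf g}))-C_1\bigr)-O^*(\zeta^2J).
\]
Together with \eqref{contrast}, this shows that $\Phi$ increases by at least
\[
\sum_{\mathbf g}\sum_\y\bigl(\nu'_{\mathbf g}(\y)-\nu_{\mathbf g}(\y)\bigr)\Bigl(\y^\top\A\y-\sum_v\frac{y_v^2}{s_v}\Bigr)-O^*(\zeta^2J).
\]

\step{Step 4: Conclusion.} The last bracket differs from $\Gamma(\y)$ by a linear function of $\y$. Since $\nu_{\mathbf g}$ and $\nu'_{\mathbf g}$ have the same first moments, it may be replaced by $\Gamma(\y)$. Let $\mu_{\mathrm{cl}}$ be the mass of $\mu$ on clique probes. By Lemma~3(c) and \eqref{def},
\[
\zeta J/2-\mu_{\mathrm{cl}}-O^*(\zeta^2J)\leq\Delta(\xi)\leq\zeta^4J.
\]
By the choice of $c_1$ this gives $\mu_{\mathrm{cl}}\geq\zeta J/4$. On patterns $\xi=L\mu/p$. Hence the clique items have weight at least $\zeta JL/(4p)\geq n^{-c}$ for an absolute constant $c$. As $K\geq n^{3h^2}$, this is at least $K^{-\gamma}$ by the choice of $h$. \eop

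\hd{Proof of Theorem 1}

We may assume $\gamma<1/3$. Given a graph with $n\geq C$ vertices and an integer $2\leq\kappa\leq n$, run the design algorithm on every vector of Lemma~1, and check whether one of the returned items is a clique item. This happens if and only if the graph has a clique of size $\kappa$. A polynomial-time design algorithm with the stated guarantee would thus solve the clique problem in polynomial time. \eop

\vspace{4mm}
For the upper bounds we need some preparation. The identity
\begin{equation}\label{bary}
\f(\x)=(1-|\x|)\f(\mathbf 0)+\textstyle\sum_kx_k\f(\e_k)
\end{equation}
gives, as in Gra{\ss}hoff et al.\ (2020),
\[
d(\x;\xi_{\mathbf 0})=p\,\frac{(|\x|-1)^2q(\mathbf 0)+\sum_kx_kq(\e_k)}{q(\x)}.
\]
For non-negative effects this is at most $p^3$. Hence, in the Loewner order,
\begin{equation}\label{dom}
\M(\xi)\preceq p^3\M(\xi_{\mathbf 0})\ \text{ for all }\xi,\qquad\text{and}\qquad\Delta(\xi_{\mathbf 0})\leq3p\log p.
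\end{equation}

Suppose that $\tr(\M(\xi)^{-1}\M(\xi'))\geq(1+\eta)p$, where $0<\eta\leq1$. An \emph{$\eta$-step towards $\xi'$} replaces $\xi$ by $(\xi+\alpha\xi')/(1+\alpha)$ with $\alpha=\eta/(4p)$. It increases $\log\det\M$ by at least
\[
\log\bigl(1+\eta(1+\eta)/4\bigr)-\eta/4\geq\eta^2/8 .
\]
By \eqref{dom}, at most $24\eta^{-2}p\log p$ such steps can be made when starting from $\xi_{\mathbf 0}$.

The next lemma disposes of very large and very small effects.

\hd{Lemma 4.} \textit{Let $H\geq p$ be an integer. Let $z_k$ be a multiple of $H^{-2}$ with $0<z_k-\min(e^{t_k},H^{10})\leq2H^{-2}$. If $\xi$ has efficiency $E$ for the effects $\log z_k$, then $(1-1/H)\xi+\xi_{\mathbf 0}/H$ has efficiency at least $E-O(1/H)$ for the effects $t_k$.}

\hd{Proof of Lemma 4}

The passage from $\min(e^{t_k},H^{10})$ to $z_k$ changes $q$ by a factor of at most $e^{2/H}$. It remains to consider the truncation at $H^{10}$.

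Multiply the $k$th regression function by $e^{t_k/2}$, which does not affect efficiencies. The vector $\f(\x)/\sqrt{q(\x)}$ then has the entries
\[
q(\x)^{-1/2}\qquad\text{and}\qquad x_k\bigl(be^{-t_k}+e^{\bt^\top\x-t_k}\bigr)^{-1/2},
\]
all in $[0,1]$. Form the same vector with the truncated effects. If $\x$ contains a truncated feature $j$, all entries other than the $j$th are at most $H^{-5}$ in both vectors. In every entry not covered by this observation, only the term $be^{-t_k}$ can change, and by at most $bH^{-10}$. The two information matrices of a design therefore differ by $O(pH^{-5})$ in spectral norm.

In this scaling, for either set of effects and any vector $\mathbf a$,
\[
\mathbf a^\top\M(\xi_{\mathbf 0})\mathbf a\geq\frac{a_0^2+\sum_k(a_0e^{-t_k/2}+a_k)^2}{p(1+b)}\geq\frac{\|\mathbf a\|^2}{2p^2(1+b)}.
\]
Thus, for designs of the form $(1-1/H)\xi+\xi_{\mathbf 0}/H$, the two values of $(\det\M)^{1/p}$ agree up to a factor $1+O(1/H)$. Passing from $\xi$ to this mixture retains at least the fraction $1-1/H$ of $(\det\M)^{1/p}$. We apply these facts to the given design and to an optimal design for $\bt$, and the claim follows. \eop

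\hd{Proof of Theorem 2}

We may assume that $K$ is large. By Lemma~4 with $H=p$ we may also assume that the numbers $z_k=e^{t_k}$ are multiples of $p^{-2}$ in $[1+p^{-2},2p^{10}]$. Let $z_1\leq\cdots\leq z_K$, and let $h$ be the power of two in $[K^{1/3},2K^{1/3})$.

\step{Step 1: Grouping.} Divide the features into $O(\log K)$ \emph{ranges} according to the interval $[2^i,2^{i+1})$, $i\in\mathbb Z$, which contains $z_k-1$. Within a range, give the features the ranks $1,2,\ldots$ in their order. We subdivide each range in two ways. First, cut $[2^i,2^{i+1})$ into $h$ intervals of equal length. Second, cut each interval $[2^j,2^{j+1})$ of ranks into $\min(h,2^j)$ intervals of equal length. The common refinement consists of $G=O(h\log^2K)$ groups of consecutive features. If a group $v$ in range $i$ has more than one member, and $r_v$ is the rank of its first member, then
\begin{equation}\label{group}
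N_v\leq r_v/h\qquad\text{and}\qquad|z_j-z_k|\leq2^i/h\ \text{ for }j,k\in v .
\end{equation}

\step{Step 2: Averaging loses little.} Let $\xi^*$ be optimal and $\mu=\xi^*/q$, so that $\sum\mu q=1$. Apply the triangle inequality for the norm defined by $\M(\xi^*)^{-1}$ to \eqref{bary}. By the equivalence theorem, every support point satisfies $\sqrt{q(\x)}\leq2p\sqrt{b+2p^{10}}$. Hence $\bt^\top\x\leq\lambda$ on the support, for some $\lambda=O(\log K)$.

Put $V_k=\sum_\x\mu(\x)\,x_k\prod_{j\neq k}z_j^{x_j}$. Interchanging the features $j$ and $k$ in $\mu$ preserves $\det\mathbf F(\mu)$ and changes $\sum\mu q$ by
\[
(z_k-z_j)(V_j-V_k)-(z_k-z_j)^2\sum_\x\mu(\x)\,x_jx_k\prod_{l\neq j,k}z_l^{x_l}.
\]
By optimality this is non-negative, so $z_j<z_k$ implies $V_j\geq V_k$. After permuting features with equal effects in $\xi^*$, we have $V_1\geq\cdots\geq V_K$.

Let $\pi$ be a uniformly random permutation within the groups, and let $\bar\mu$ be the resulting average of $\mu$. By \eqref{group}, the numbers $\epsilon_k=z_{\pi(k)}/z_k-1$ satisfy $|\epsilon_k|\leq(1-1/z_k)/h\leq t_k/h$. On the support of $\mu$ we thus have $|\sum_kx_k\epsilon_k|\leq\lambda/h\leq1$ and
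\[
\textstyle\prod_k(1+\epsilon_k)^{x_k}\leq\exp\bigl(\sum_kx_k\epsilon_k\bigr)\leq1+\sum_kx_k\epsilon_k+\lambda^2/h^2 .
\]
With $\bar z_v$ the mean of the $z_k$ in group $v$, it follows that
\[
\textstyle\sum\bar\mu q\leq1+\sum_v\sum_{k\in v}V_k(\bar z_v-z_k)+\lambda^2/h^2 .
\]
The inner sum does not change when a constant is subtracted from the $V_k$. By \eqref{group} it is therefore at most $2^ih^{-2}r_v$ times the difference between the first and the last $V_k$ of the group. Let $V_{(r)}$ be the value at rank $r$ in range $i$, taken as $0$ beyond the last rank. The groups of this range then contribute at most
\[
2^ih^{-2}\textstyle\sum_rr\,(V_{(r)}-V_{(r+1)})=2^ih^{-2}\sum_rV_{(r)} .
\]
Now $2^i\leq z_k-1\leq z_kt_k$ in range $i$, and $\sum_kz_kt_kV_k=\sum\mu\,e^{\bt^\top\x}\,\bt^\top\x\leq\lambda$. Hence $\sum\bar\mu q\leq1+(\lambda+\lambda^2)/h^2$. Since $\det\mathbf F(\bar\mu)\geq\det\mathbf F(\mu)$, the design $\bar\xi$ proportional to $\bar\mu q$ satisfies
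\begin{equation}\label{avg}
\Delta(\bar\xi)\leq p(\lambda+\lambda^2)/h^2=O(K^{1/3}\log^2K).
\end{equation}

\step{Step 3: Finding a good item.} Given a rational positive definite matrix $\A$, put $\Psi(\y)=\tr(\A\mathbf C_\y)/\mathrm E_\y q$. We show how to find in polynomial time an item $\x$ with
\begin{equation}\label{oracle}
(1+1/p)\,\f(\x)^\top\A\f(\x)/q(\x)\geq\max_\y\Psi(\y).
\end{equation}
By \eqref{orbit}, the numerator of $\Psi$ is a sum of functions of the single counts $y_v$. The denominator is $b+\prod_v\phi_v(y_v)$, where $\phi_v(y)$ is the $y$th elementary symmetric polynomial in the $z_k$, $k\in v$, divided by $\binom{N_v}y$. Approximate each $\log\phi_v(y)$ by a multiple of $1/(8p^2)$, with error at most $1/(8p^2)$. Sums of these approximations take $O(p^3\log p)$ values. For each value, dynamic programming over the groups finds the largest numerator. This yields a count vector $\y$ which maximizes $\Psi$ up to a factor $1+1/p$.

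By \eqref{orbit}, $\mathrm E_\y\bigl(\f^\top\A\f-\Psi(\y)\,q\bigr)\geq0$. Fix $x_1,\ldots,x_K$ one after another so that the conditional expectation of this expression stays non-negative. At each stage the remaining features form independent uniform subsets of known sizes in the groups. The conditional expectation is therefore computed from first and second moments and from elementary symmetric polynomials. The resulting item satisfies \eqref{oracle}.

\step{Step 4: The algorithm.} Start with $\xi=\xi_{\mathbf 0}$, and apply Step~3 with $\A=\M(\xi)^{-1}$. If the item found has $d(\x;\xi)<p+3$, stop. Otherwise let $\xi'$ be the sum of $\xi_{\mathbf 0}/p$ and a mass $1-1/p$ at $\x$. Since $(1-1/p)(p+3)\geq p+1$, we can make a $(1/p)$-step towards $\xi'$ and repeat. The procedure stops after $O(p^3\log p)$ steps, and all weights and matrices are rational of polynomial length.

Let $\xi$ be the final design. By \eqref{oracle}, $\Psi(\y)\leq p+5$ for all $\y$. The matrix $\M(\bar\xi)$ is a convex combination of the matrices $\mathrm E_\y\f\f^\top/\mathrm E_\y q$. By \eqref{orbit} it is a sum $\mathbf C+\mathbf R$ of non-negative definite matrices, where $\tr(\A\mathbf C)\leq p+5$ and $\mathbf R$ has rank at most $G+1$. By Weyl's inequalities the $p-G-1$ smallest eigenvalues of $\A\M(\bar\xi)$ have sum at most $p+5$. As $\log z\leq z-1$, their logarithms add up to at most $G+6$. The other eigenvalues are at most $p^4$, by \eqref{dom} and because $\xi\geq\xi_{\mathbf 0}/p$ throughout. Therefore, by \eqref{avg},
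\[
\Delta(\xi)\leq\Delta(\bar\xi)+G+6+4(G+1)\log p=O(K^{1/3}\log^3K).
\]
The theorem follows from $\eff(\xi)\geq1-\Delta(\xi)/p$. \eop

\hd{Proof of Lemma 2}

Let $U=\log(18+b)$, and suppose that the maximum is attained at an item $\x$ with at least $2\lceil U/\delta\rceil$ features. Split it as $\x=\x'+\x''$ with $\bt^\top\x'\geq U$ and $\bt^\top\x''\geq U$. Then $\f(\x)=\f(\x')+\f(\x'')-\f(\mathbf 0)$. The triangle inequality and the maximality of $d(\x;\xi)$ give
\[
\sqrt{q(\x)}\leq\sqrt{q(\x')}+\sqrt{q(\x'')}+\sqrt{q(\mathbf 0)}\leq3\sqrt{b+e^{\bt^\top\x-U}} .
\]
Since $\bt^\top\x\geq2U$, we obtain $q(\x)\leq9(be^{-2U}+e^{-U})\,e^{\bt^\top\x}\leq\frac58\,e^{\bt^\top\x}$. This is a contradiction. \eop

\hd{Proof of Theorem 3}

(a) Apply Lemma~4 with $H$ a sufficiently large constant multiple of $p\lceil1/\eta\rceil$. The modified effects are still at least $\delta$. By Lemma~2, the maximum of any sensitivity function can be found by inspecting $K^{O(1/\delta)}$ items. Let $\eta'=1/\lceil2/\eta\rceil$. Starting from $\xi_{\mathbf 0}$, make $\eta'$-steps towards a maximizing item as long as the maximum is at least $(1+\eta')p$. After $O(\eta^{-2}p\log p)$ steps the procedure stops. Then \eqref{tangent} gives
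\[
\Delta(\xi)\leq\tr\bigl(\M(\xi)^{-1}\M(\xi^*)\bigr)-p\leq\eta'p ,
\]
so the efficiency for the modified effects is at least $1-\eta/2$. The mixture of Lemma~4 has efficiency at least $1-\eta$ for the original effects.

(b) The effect vectors of Lemma~1 satisfy $t_k\geq\delta$ with $\delta=1/(2\kappa+4)$. Their number and their length are bounded by a power of $n$ which does not depend on $\kappa$. Used as in the proof of Theorem~1, an algorithm with the stated running time would solve the clique problem in time $F'(\kappa)\,n^{o(\kappa)}$ with a computable function $F'$. By Chen et al.\ (2006) this contradicts the exponential time hypothesis. \eop

\section*{References}
\begin{description}
\item Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. \textit{Proceedings of the National Academy of Sciences, 32}, 331--332.
\item \v{C}ern\'y, M., \& Hlad\'{\i}k, M. (2012). Two complexity results on $c$-optimality in experimental design. \textit{Computational Optimization and Applications, 51}, 1397--1408.
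\item Chen, J., Huang, X., Kanj, I. A., \& Xia, G. (2006). Strong computational lower bounds via parameterized complexity. \textit{Journal of Computer and System Sciences, 72}, 1346--1367.
\item Di Summa, M., Eisenbrand, F., Faenza, Y., \& Moldenhauer, C. (2015). On largest volume simplices and sub-determinants. In \textit{Proceedings of the 26th ACM-SIAM Symposium on Discrete Algorithms} (pp.\ 315--323).
\item Fischer, G. H. (1973). The linear logistic test model as an instrument in educational research. \textit{Acta Psychologica, 37}, 359--374.
\item Gilmore, P. C., \& Gomory, R. E. (1961). A linear programming approach to the cutting-stock problem. \textit{Operations Research, 9}, 849--859.
\item Gra{\ss}hoff, U., Holling, H., \& Schwabe, R. (2013). Optimal design for count data with binary predictors in item response theory. In \textit{mODa 10 -- Advances in Model-Oriented Design and Analysis} (pp.\ 117--124). Springer.
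\item Gra{\ss}hoff, U., Holling, H., \& Schwabe, R. (2016). Optimal design for the Rasch Poisson-Gamma model. In \textit{mODa 11 -- Advances in Model-Oriented Design and Analysis} (pp.\ 133--141). Springer.
\item Gra{\ss}hoff, U., Holling, H., \& Schwabe, R. (2020). D-optimal design for the Rasch counts model with multiple binary predictors. \textit{British Journal of Mathematical and Statistical Psychology, 73}, 541--555. arXiv:1810.03893.
\item Harman, R., Filov\'a, L., \& Richt\'arik, P. (2020). A randomized exchange algorithm for computing optimal approximate designs of experiments. \textit{Journal of the American Statistical Association, 115}, 348--361.
\item Ibarra, O. H., \& Kim, C. E. (1975). Fast approximation algorithms for the knapsack and sum of subset problems. \textit{Journal of the ACM, 22}, 463--468.
\item Impagliazzo, R., \& Paturi, R. (2001). On the complexity of $k$-SAT. \textit{Journal of Computer and System Sciences, 62}, 367--375.
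\item Kahle, T., Oelbermann, K.-F., \& Schwabe, R. (2016). Algebraic geometry of Poisson regression. \textit{Journal of Algebraic Statistics, 7}, 29--44.
\item Karmarkar, N., \& Karp, R. M. (1982). An efficient approximation scheme for the one-dimensional bin-packing problem. In \textit{Proceedings of the 23rd Symposium on Foundations of Computer Science} (pp.\ 312--320).
\item Karp, R. M. (1972). Reducibility among combinatorial problems. In \textit{Complexity of Computer Computations} (pp.\ 85--103). New York: Plenum.
\item Khachiyan, L. G. (1996). Rounding of polytopes in the real number model of computation. \textit{Mathematics of Operations Research, 21}, 307--320.
\item Kiefer, J., \& Wolfowitz, J. (1960). The equivalence of two extremum problems. \textit{Canadian Journal of Mathematics, 12}, 363--366.
\item Pillai, A., Ponte, G., Fampa, M., Lee, J., Singh, M., \& Xie, W. (2024). Computing experiment-constrained D-optimal designs. arXiv:2411.01405.
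\item Raghavan, P. (1988). Probabilistic construction of deterministic algorithms: Approximating packing integer programs. \textit{Journal of Computer and System Sciences, 37}, 130--143.
\item Rasch, G. (1960). \textit{Probabilistic Models for Some Intelligence and Attainment Tests}. Copenhagen: Danish Institute for Educational Research.
\item Russell, K. G., Woods, D. C., Lewis, S. M., \& Eccleston, J. A. (2009). D-optimal designs for Poisson regression models. \textit{Statistica Sinica, 19}, 721--730.
\item Schmidt, D., \& Schwabe, R. (2017). Optimal design for multiple regression with information driven by the linear predictor. \textit{Statistica Sinica, 27}, 1371--1384.
\item Verhelst, N. D., \& Kamphuis, F. H. (2009). A Poisson-Gamma model for speed tests. Measurement and Research Department Reports 2009-2. Arnhem: Cito.
\item Welch, W. J. (1982). Algorithmic complexity: Three NP-hard problems in computational statistics. \textit{Journal of Statistical Computation and Simulation, 15}, 17--25.
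\item Wynn, H. P. (1970). The sequential generation of D-optimum experimental designs. \textit{Annals of Mathematical Statistics, 41}, 1655--1664.
\item Yang, J., \& Mandal, A. (2015). D-optimal factorial designs under generalized linear models. \textit{Communications in Statistics -- Simulation and Computation, 44}, 2264--2277.
\end{description}

\end{document}
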